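# Sparsity and Curvature: Optimal Regret against Sparse and Low-Rank Comparators

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online convex optimization with adversarial, strongly convex losses whose gradients are bounded coordinatewise, and seek regret that scales with the sparsity $s$ of the comparator instead of the dimension $d$. Gaillard and Wintenberger (2018) asked whether this can be achieved efficiently. We answer with an algorithm, Aster, whose regret is $O(s\log(dT))$, which is optimal. On the $\ell_1$-ball it takes $O(d\log T)$ time per round, and it knows neither the sparsity nor the curvature. In each coordinate it aggregates strongly convex experts with an anchor expert that has almost all of the prior mass and a tiny learning rate. When the curvature is known, we obtain the same rate for matrices of rank $s$. When curvature holds only on the Lasso cone, we obtain $O(s\log(dT)\log T)$, and prove that deterministic gradient-based methods cannot avoid a product of logarithms.

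## 1 Introduction

In online convex optimization (OCO), a learner picks a point $x_t$ in a convex set $\mathcal D$ and then pays $f_t(x_t)$, where the convex function $f_t$ is chosen by an adversary. Performance against a comparator $u\in\mathcal D$ is measured by the regret
$$R_T(u)=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u).$$
In high dimension, one typically takes $\mathcal D$ to be an $\ell_1$-ball and assumes that gradients are bounded in $\ell_\infty$. Exponentiated gradient then has regret $O(\sqrt{T\log d})$ (Kivinen and Warmuth, 1997). For strongly convex losses, online gradient descent (OGD) is logarithmic in $T$ (Hazan et al., 2007). However, it pays the squared Euclidean norm of the gradients, so its regret here is $O(d\log T)$.

If $u$ has only $s$ nonzero entries, one would like to replace $d$ by $s$. Aggregation over all supports gives bounds of this kind but is inefficient (Gerchinovitz, 2013). Gaillard and Wintenberger (2018, Theorem 3.3) gave an efficient method with regret $\tilde O(\min\{\sqrt T,\sqrt s\,T^{1/4},\sqrt{sd}\})$. They reach $\tilde O(s)$ only when the minimizers of the cumulative losses are themselves approximately sparse. In their Section 3.3, they leave open whether that rate is efficiently attainable for general adversarial sequences.

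We show that it is. Our starting point is Maler (Wang et al., 2019), in which experts of different types, with different surrogate losses, share one meta algorithm. We use this freedom inside each coordinate to add an expert that makes the zero coordinates of $u$ essentially free. We then treat low-rank matrices and restricted curvature. The table omits the dependence on the gradient bound, the radius and the modulus $\lambda$.

| Losses | Comparator | Regret | Needs $\lambda$ | Lower bound |
|---|---|---|---|---|
| strongly convex | $s$-sparse | $s\log(dT)$ | no | $s\log(dT)$ |
| strongly convex | rank $s$ | $s\log(dT)$ | yes | $s\log(dT)$ |
| restricted strongly convex | either | $s\log(dT)\log T$ | no | $s\log d\log T$ |

The last lower bound is for deterministic gradient-based methods. It also shows that no such method is optimal in both the first and the last row.

**Notation.** We work either in $\mathbb R^d$ or in the space of symmetric $d\times d$ matrices, with $d\ge2$, and identify vectors with diagonal matrices. The inner product is $\langle x,y\rangle=\operatorname{tr}(xy)$. We write $\|x\|_p$ for the $\ell_p$-norm of the eigenvalues and $\|x\|_0$ for the number of nonzero eigenvalues, which is the sparsity or the rank. Scalar functions act on eigenvalues. For a vector, $x_S$ is its restriction to $S\subseteq[d]$.

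## 2 Related Work

Universal algorithms adapt to unknown curvature. MetaGrad (van Erven and Koolen, 2016) introduced tilted exponential weights over learning rates. Its diagonal version works coordinatewise, but pays a logarithmic term in all $d$ coordinates. Maler added strongly convex and linear surrogates, and the line continues in Zhang et al. (2022) and Asgari (2026). Cutkosky and Boahen (2017) and Cutkosky and Orabona (2018) adapt to curvature, at the cost of extra logarithms, by centering a parameter-free learner at an average of past points. We borrow this centering, as well as the constraint reduction of the latter paper.

Efficient sparse methods with fast rates mostly assume stochastic data with a sparse, or nearly sparse, risk minimizer (Agarwal et al., 2012; Steinhardt et al., 2014; Yang et al., 2023). Here the losses are arbitrary, and their minimizers may be dense. A separate line limits the number of features observed per round (Kale et al., 2017; Li et al., 2025; Cao et al., 2026), which we do not.

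Several tools below are classical. A lopsided prior gives constant regret against one distinguished expert (Even-Dar et al., 2008; Sani et al., 2014). Our matrix anchor combines the exponential betting potential of McMahan and Abernethy (2013) with the Golden–Thompson argument of Tsuda et al. (2005). The cone inequality comes from the analysis of the Lasso (Bickel et al., 2009; Negahban et al., 2012).

## 3 Aster

We give the assumptions, explain the design, and then state the algorithms and their guarantees.

### 3.1 Assumptions and Definitions

**Assumption 1.** $\mathcal D$ is closed and convex, and $\|x\|_1\le B$ on $\mathcal D$.

**Assumption 2.** Each $f_t$ is convex, with subgradients satisfying $\|\nabla f_t(x)\|_\infty\le G$ on $\mathcal D$.

The learner knows $B$, $G$ and $T$, and observes only $g_t=\nabla f_t(x_t)$. Throughout,
$$H=4G,\qquad L=2\ln(6dT),\qquad \Delta_f(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle\ge0 .$$
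With $z_t=x_t-u$, we have
$$R_T(u)=\sum_t\langle g_t,z_t\rangle-\sum_t\Delta_{f_t}(u,x_t).\tag{1}$$

**Definition 1.** $f$ is *$\lambda$-strongly convex* if $\Delta_f(u,x)\ge\frac\lambda2\|x-u\|_2^2$ for all $x,u\in\mathcal D$.

Given $u$, let $\Pi$ be the projector onto its range, and put $z^\perp=(I-\Pi)z(I-\Pi)$ and $z^\parallel=z-z^\perp$. For vectors, $z^\parallel$ is the restriction of $z$ to the support of $u$.

**Definition 2.** $f$ is *$\lambda$-restricted strongly convex at $u$* if $\Delta_f(u,x)\ge\frac\lambda2\|z^\parallel\|_2^2$ for every $x\in\mathcal D$ such that $z=x-u$ lies in the cone $\|z^\perp\|_1\le3\|z^\parallel\|_1$.

Definition 2 is weaker than Definition 1. For the square loss it is the restricted eigenvalue condition.

### 3.2 Motivation

Consider one coordinate, with prediction $y_t\in[-B,B]$ and gradient $|h_t|\le H$. Maler's strongly convex surrogate is
$$\phi_t^\eta(v)=\eta h_t(v-y_t)+\eta^2H^2(v-y_t)^2.$$
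It bounds $\sum_th_t(y_t-v)$ by $\eta H^2\sum_t(y_t-v)^2+O(\log T)/\eta$. For a suitable $\eta$, curvature absorbs the first term. The second term, however, is paid in all $d$ coordinates.

One could give prior mass $1-1/d$ to an expert that predicts zero with the right $\eta$. But the right $\eta$ is unknown, and only one expert can hold most of the mass. We therefore give the zero expert a linear surrogate with its own rate:
$$\psi_t(v)=\eta_a h_t(v-y_t)+(\eta_aHB)^2 .$$
If its prior mass is $1-p$, the regret against zero is at most $\eta_aTH^2B^2+2p/\eta_a$. Polynomially small $\eta_a$ and $p$ make this $HB/d$, whatever the curvature. The other experts pay an additive $\ln(1/p)=O(L)$, and we invoke their bound only on the support of $u$.

Matrices have no fixed coordinates. There we split the space according to the large eigenvalues of a recent average, run OGD on one part, and anchor the other part at zero. For the large eigenvalues of $u$, the amount that leaks into the anchored part is *quadratic* in the error of the average, so curvature absorbs it as well.

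### 3.3 The Algorithm

All our algorithms produce a point $y_t$ that may lie outside $\mathcal D$. Let $\rho(y)=\min_{x\in\mathcal D}\|y-x\|_1$. The learner plays a point $x_t$ attaining $\rho(y_t)$, picks $\nu_t\in\partial\rho(y_t)$, and updates with
$$h_t=\tilde g_t+2G\nu_t .\tag{2}$$
Here $\tilde g_t=g_t$ unless stated otherwise.

Aster (**A**nchored **s**urrogates with **t**ilted **e**xpe**r**ts) is our algorithm for vectors. It runs one copy of the following procedure per coordinate. We drop the coordinate index.

**Experts.** There are two types.

- The *anchor* always predicts $0$. Its rate is $\eta_a=1/(2dTHB)$ and its initial weight is $\pi_1^a=1-p$, where $p=1/(8d^2T)$.
- There is one *strongly convex expert* for each $\eta$ in the grid $\eta_j=2^{-j}/(16HB)$, $0\le j\le J=\lceil\frac12\log_2T\rceil$. Its initial weight is $\pi_1^\eta=p/(J+1)$. It starts at $v_1^\eta=0$ and updates
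$$v_{t+1}^\eta=\operatorname{clip}_{[-B,B]}\Big(v_t^\eta-\frac{(\phi_t^\eta)'(v_t^\eta)}{2\eta^2H^2t}\Big).$$

**Meta Algorithm.** In round $t$, output
$$y_t=\frac{\sum_\eta\pi_t^\eta\,\eta\,v_t^\eta}{\pi_t^a\eta_a+\sum_\eta\pi_t^\eta\,\eta}\in[-B,B].\tag{3}$$
After receiving $h_t$, set $\pi_{t+1}^a=\pi_t^ae^{-\psi_t(0)}$ and $\pi_{t+1}^\eta=\pi_t^\eta e^{-\phi_t^\eta(v_t^\eta)}$.

**Two Variants.** These apply to both vectors and matrices, and work in epochs $k=0,\dots,K-1$. Epoch $k$ has length $n_k=2^k\lceil256L\rceil$, except that the last one is cut off at round $T$. Thus $K\le\log_2(2T)\le L$. Let $c_0=0$, and for $k\ge1$ let $c_k$ be the average of $x_t$ over epoch $k-1$. Put
$$b_k=\sqrt{2L/n_k},\qquad W_k=H\sqrt{2n_kL}.$$
Both variants use an *anchor learner*, restarted in every epoch. After $m$ inputs with sum $M$, it outputs
$$w=-\frac{B\tanh b_k}{dT\,(\cosh b_k)^m}\,\sinh\Big(\frac{b_kM}{H}\Big).\tag{4}$$

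- *Aster-LR* (low rank) takes $\lambda$ as input. Let $\theta_k=16W_k/(\lambda n_k)$, and let $\Pi_k$ project onto the eigenvectors of $c_k$ whose eigenvalues exceed $\theta_k$ in absolute value. Define the complementary orthogonal projections $\mathcal N_kz=(I-\Pi_k)z(I-\Pi_k)$ and $\mathcal A_kz=z-\mathcal N_kz$. Output $y_t=a_t+w_t$. The anchor learner $w_t$ receives $\mathcal N_kh_t$. The point $a_t$ starts the epoch at $\mathcal A_kc_k$ and follows $a_{t+1}=a_t-\frac{8}{\lambda n_k}\mathcal A_kh_t$.
- *Aster-RE* (restricted eigenvalue) outputs $y_t=c_k+w_t$, where the anchor learner receives $h_t$. In (2) it uses $\tilde g_t=g_t+2\tau_k\operatorname{sign}(x_t)$, with $\tau_k=W_{k+1}/n_k=8G\sqrt{L/n_k}\le G/2$.

**Computational Complexity.** Apart from computing $(x_t,\nu_t)$, Aster takes $O(d\log T)$ time per round. The variants take $O(d)$ time for vectors, and a constant number of eigendecompositions and matrix products for matrices. If $\mathcal D$ is the ball $\|x\|_1\le B$ and $y_t\notin\mathcal D$, one can take $x_t=By_t/\|y_t\|_1$ and $\nu_t=\operatorname{sign}(y_t)$. If $y_t\in\mathcal D$, take $x_t=y_t$ and $\nu_t=0$.

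### 3.4 Theoretical Guarantees

Assumptions 1 and 2 are in force throughout.

**Theorem 1.** *For every $u\in\mathcal D\subseteq\mathbb R^d$ and every $S\subseteq[d]$, let $V_T^S=G^2\sum_t\|(x_t-u)_S\|_2^2$. Then Aster satisfies*
$$\sum_t\langle g_t,x_t-u\rangle\le12\sqrt{V_T^S|S|L}+128GB|S|L+32G\|u_{S^c}\|_1\sqrt{TL}+4GB .$$

**Corollary 2.** *For every $u\in\mathcal D$, Aster has $R_T(u)\le32G\|u\|_1\sqrt{TL}+4GB$. If the losses are $\lambda$-strongly convex, it also has*
$$R_T(u)\le\Big(\frac{72G^2}\lambda+128GB\Big)\|u\|_0L+4GB .$$

**Remark.** On the $\ell_1$-ball, strong convexity between $-Be_1$ and $Be_1$ forces $\lambda B\le G$. The regret against $s$-sparse comparators is then $O(G^2s\log(dT)/\lambda)$. This answers the question of Gaillard and Wintenberger.

**Theorem 3.** *If the losses are $\lambda$-strongly convex, then for every $u\in\mathcal D$, Aster-LR has*
$$R_T(u)\le\frac{3632\,G^2}{\lambda}\operatorname{rank}(u)\,L+92GBL .$$

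**Theorem 4.** *For every $u\in\mathcal D$ at which all the losses are $\lambda$-restricted strongly convex, Aster-RE has*
$$R_T(u)\le\frac{576\,G^2}\lambda\|u\|_0\,L\log_2(2T)+92GBL .$$

**Remark.** The proofs use curvature only to bound the last sum in (1) from below. If the losses are random and the curvature condition holds in conditional expectation given the past, the same bounds therefore hold for $\mathbb ER_T(u)$, for each fixed $u$. For the square loss, $\Delta_f$ does not depend on the label, so this covers random designs with adversarial labels. Appendix C treats deterministic designs.

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Let $s\ge1$, $d\ge Cs^2$ and $T\ge C(s^2\ln d)^5$. Let $\mathcal D$ be the unit $\ell_1$-ball of $\mathbb R^d$, and let $G=5$.*

*(a) Every algorithm, even a randomized one that sees the entire losses, has expected regret at least $cs\ln(dT)$ for some $1$-strongly convex losses and some $s$-sparse comparator.*

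*(b) Every deterministic algorithm that sees only $f_t(x_t)$ and $g_t$ satisfies at least one of the following.*

- *Its regret is at least $cs\ln d\ln T$ for some $1$-strongly convex losses and some $s$-sparse comparator.*
- *Its regret exceeds $T^{1/4}$ for some $1$-sparse $u$ and some losses that are $\frac14$-restricted strongly convex at $u$.*

**Remark.** Part (a) matches Corollary 2. Since vectors are diagonal matrices, it also matches Theorem 3. In the stated range $T^{1/4}\ge s\ln d\ln T$, so part (b) matches Theorem 4 whenever $\ln T=O(\ln d)$. Part (b) also explains why we need separate algorithms. For $d=T$, a deterministic gradient-based method with the guarantee of Corollary 2 must have polynomial regret under restricted curvature.

## 4 Regret Analysis

We bound the regret of the meta algorithm and of the experts, and then combine the bounds. The first lemma, a form of the reduction of Cutkosky and Orabona (2018), removes the constraint.

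**Lemma 1.** *If $\|\tilde g_t\|_\infty\le2G$, then $\|h_t\|_\infty\le H$, and for every $u\in\mathcal D$,*
$$\langle\tilde g_t,x_t-u\rangle+(2G-\|\tilde g_t\|_\infty)\|y_t-x_t\|_1\le\langle h_t,y_t-u\rangle .$$

*Proof.* The function $\rho$ is convex, is $1$-Lipschitz for $\|\cdot\|_1$, and vanishes at $u$. Hence $\|\nu_t\|_\infty\le1$ and $\langle\nu_t,y_t-u\rangle\ge\|y_t-x_t\|_1$. Combine this with $\langle\tilde g_t,x_t-y_t\rangle\le\|\tilde g_t\|_\infty\|y_t-x_t\|_1$. ∎

### 4.1 Meta Regret

**Lemma 2.** *In every coordinate, and for every grid point $\eta$,*
$$\sum_th_ty_t\le\frac{HB}d,\qquad-\sum_t\phi_t^\eta(v_t^\eta)\le\ln(16d^2T^{3/2}).$$

*Proof.* We use $e^{r-r^2}\le1+r$ for $|r|\le\frac12$. Taking $r=\eta h_t(y_t-v_t^\eta)$ and $r=\eta_ah_ty_t$ gives
$$e^{-\phi_t^\eta(v_t^\eta)}\le1+\eta h_t(y_t-v_t^\eta),\qquad e^{-\psi_t(0)}\le1+\eta_ah_ty_t .$$
Let $\Phi_t=\pi_t^a+\sum_\eta\pi_t^\eta$. By (3),
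$$\Phi_{t+1}-\Phi_t\le h_t\Big(\pi_t^a\eta_ay_t+\sum_\eta\pi_t^\eta\eta\,(y_t-v_t^\eta)\Big)=0 .$$
So every final weight is at most $\Phi_1=1$. For the anchor, this means
$$\eta_a\sum_th_ty_t\le T(\eta_aHB)^2+\ln\frac1{1-p}\le T(\eta_aHB)^2+2p=\eta_a\frac{HB}d .$$
For expert $\eta$, it means $-\sum_t\phi_t^\eta(v_t^\eta)\le\ln((J+1)/p)$. Finally, $J+1\le2\sqrt T$. ∎

### 4.2 Expert Regret

**Lemma 3.** *For every grid point $\eta$ and every $v\in[-B,B]$,*
$$\sum_t\phi_t^\eta(v_t^\eta)-\sum_t\phi_t^\eta(v)\le\tfrac12(1+\ln T).$$

*Proof.* On $\mu$-strongly convex losses with gradients bounded by $\Gamma$, projected OGD with steps $1/(\mu t)$ has regret at most $\frac{\Gamma^2}{2\mu}(1+\ln T)$ (Hazan et al., 2007, Theorem 1). Here $\mu=2\eta^2H^2$ and $\Gamma\le\eta H+4\eta^2H^2B\le\frac54\eta H$. ∎

The next lemma is proved in Appendix A.

**Lemma 4.** *Suppose that in epoch $k$ the anchor learner receives inputs $h_1,\dots,h_m$, where $m\le n_k$ and $\|h_i\|_\infty\le H$. Let $w_i$ be its output before receiving $h_i$. Then for every $z$ with $\|z\|_1\le2B$,*
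$$\sum_{i\le m}\langle h_i,w_i-z\rangle\le\frac{HB}T+W_k\|z\|_1 .$$

Since $K\le T$, $n_0\le257L$ and $L\ge4$, we also have
$$K\cdot\frac{HB}T+W_0B\le92GBL.\tag{5}$$

### 4.3 Proof of Theorem 1

Adding Lemmas 2 and 3, and using $16\sqrt e\,d^2T^2\le e^L$, gives
$$\sum_th_{t,i}(y_{t,i}-v)\le\eta H^2\sum_t(y_{t,i}-v)^2+\frac L\eta\tag{6}$$
for every coordinate $i$, every grid point $\eta$ and every $v\in[-B,B]$.

We tune $\eta$ as follows. If $A>0$ and $0\le V\le4H^2B^2TA$, then
$$\min_{\eta\text{ in the grid}}\Big(\eta V+\frac A\eta\Big)\le\max\{3\sqrt{AV},\,32HBA\}.\tag{7}$$
Indeed, $\hat\eta=\sqrt{A/V}$ is at least $\eta_J$. If $\hat\eta\le\eta_0$, use a grid point in $[\hat\eta/2,\hat\eta]$. Otherwise $\eta_0$ gives at most $2A/\eta_0$.

*Coordinates outside $S$.* For $v=\pm B$, (6) and (7) bound the left side of (6) by $\max\{6HB\sqrt{TL},32HBL\}$. That side is also at most $2HBT$, and hence at most $8HB\sqrt{TL}$. It is affine in $v$, and at $v=0$ it is at most $HB/d$ by Lemma 2. Interpolating gives
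$$\sum_th_{t,i}(y_{t,i}-u_i)\le\frac{HB}d+8H|u_i|\sqrt{TL}.\tag{8}$$

*Coordinates in $S$.* Since $x_{t,i},y_{t,i},u_i\in[-B,B]$ and $4\eta H^2B\le G$,
$$\eta H^2(y_{t,i}-u_i)^2\le\eta H^2(x_{t,i}-u_i)^2+G|y_{t,i}-x_{t,i}| .$$

Now sum (6) with $v=u_i$ over $i\in S$, and (8) over $i\notin S$. Apply Lemma 1, whose extra term is at least $G\|y_t-x_t\|_1$ and so cancels the terms $G|y_{t,i}-x_{t,i}|$. This yields
$$\sum_t\langle g_t,z_t\rangle\le16\eta V_T^S+\frac{|S|L}\eta+8H\|u_{S^c}\|_1\sqrt{TL}+HB .$$
If $S$ is empty, we are done. Otherwise apply (7) with $V=16V_T^S$ and $A=|S|L$. ∎

### 4.4 Proof of Corollary 2

The first bound is Theorem 1 with $S=\emptyset$. For the second, let $S$ be the support of $u$. The last sum in (1) is at least $\lambda V_T^S/(2G^2)$, and
$$12\sqrt{V_T^S|S|L}-\frac{\lambda V_T^S}{2G^2}\le\frac{72G^2|S|L}\lambda .\qquad∎$$

### 4.5 Proof of Theorem 3

Write $u=\sum_{i=1}^s\sigma_iq_iq_i^\top$ with orthonormal $q_i$ and $s=\operatorname{rank}(u)$, and let $\delta_k=\|c_k-u\|_2$. By Lemma 1, it suffices to bound $\sum_t\langle h_t,y_t-u\rangle$.

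Since $\sinh0=0$, the point $w_t$ lies in the range of $\mathcal N_k$. The point $a_t$ lies in the range of $\mathcal A_k$. So in epoch $k$,
$$\langle h_t,y_t-u\rangle=\langle\mathcal A_kh_t,a_t-\mathcal A_ku\rangle+\langle\mathcal N_kh_t,w_t-\mathcal N_ku\rangle .$$
In epoch $0$ we have $\mathcal A_0=0$, and the sum is at most $HB/T+W_0B$ by Lemma 4. Now fix $k\ge1$.

*The active part.* Let $r_k=\operatorname{rank}\Pi_k$. The range of $\Pi_k$ meets the kernel of $u$ in dimension at least $r_k-s$. Each unit vector $q$ in this intersection satisfies $\|(c_k-u)q\|_2=\|c_kq\|_2\ge\theta_k$. Hence $r_k\le s+\delta_k^2/\theta_k^2$.

Moreover, $\mathcal A_kh=\Pi_kh+(I-\Pi_k)h\Pi_k$ is an orthogonal decomposition, so $\|\mathcal A_kh_t\|_2^2\le2r_kH^2$. The usual telescoping bound for gradient descent with step $\gamma=8/(\lambda n_k)$ gives
$$\sum_{t\in\text{epoch }k}\langle\mathcal A_kh_t,a_t-\mathcal A_ku\rangle\le\frac{\delta_k^2}{2\gamma}+\gamma n_kr_kH^2\le\frac{\lambda n_k\delta_k^2}8+\frac{8sH^2}\lambda .$$
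The last step uses $\theta_k^2=512H^2L/(\lambda^2n_k)$.

*The anchored part.* By the triangle inequality,
$$\|\mathcal N_ku\|_1\le\sum_i|\sigma_i|\,\|(I-\Pi_k)q_i\|_2^2.$$
As in the Davis–Kahan theorem, we use the identity
$$(I-\Pi_k)(u-c_k)q_i=(\sigma_iI-c_k)(I-\Pi_k)q_i .$$
On the range of $I-\Pi_k$, the eigenvalues of $c_k$ lie in $[-\theta_k,\theta_k]$. Therefore, if $|\sigma_i|\ge2\theta_k$,
$$|\sigma_i|\,\|(I-\Pi_k)q_i\|_2^2\le\frac{4\|(u-c_k)q_i\|_2^2}{|\sigma_i|}\le\frac{2\|(u-c_k)q_i\|_2^2}{\theta_k}.$$
These terms sum to at most $2\delta_k^2/\theta_k$. Since $2W_k/\theta_k=\lambda n_k/8$, Lemma 4 gives
$$\sum_{t\in\text{epoch }k}\langle\mathcal N_kh_t,w_t-\mathcal N_ku\rangle\le\frac{HB}T+\frac{\lambda n_k\delta_k^2}8+W_k\sum_{i:\,|\sigma_i|<2\theta_k}|\sigma_i| .$$

*Summing over epochs.* By Jensen's inequality,
$$\frac{\lambda n_k\delta_k^2}4\le\frac\lambda2\sum_{t\in\text{epoch }k-1}\|z_t\|_2^2 ,$$
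so the curvature in (1) absorbs all terms involving $\delta_k$.

For the small eigenvalues, note that $W_k$ grows by a factor $\sqrt2$ per epoch, while $W_k\theta_k=32H^2L/\lambda$ is constant. Fix $i$, and let $k^*$ be the last epoch with $|\sigma_i|<2\theta_k$, if there is one. Then
$$\sum_{k\le k^*}W_k|\sigma_i|\le(2+\sqrt2)\,W_{k^*}\cdot2\theta_{k^*}\le\frac{219H^2L}\lambda .$$
With $K\le L$ and (5), we conclude that $R_T(u)\le227sH^2L/\lambda+92GBL$. ∎

### 4.6 Proof of Theorem 4

In each epoch, apply Lemma 1 and then Lemma 4 with $z=u-c_k$. For $k\ge1$, Jensen's inequality gives
$$W_k\|u-c_k\|_1\le\tau_{k-1}\sum_{t\in\text{epoch }k-1}\|z_t\|_1.$$
Let $k(t)$ denote the epoch of round $t$. By (5),
$$\sum_t\langle\tilde g_t,z_t\rangle\le92GBL+\sum_t\tau_{k(t)}\|z_t\|_1 .$$

For any $x=u+z$, the matrices $u$ and $z^\perp$ have orthogonal ranges, so $\|x\|_1\ge\|u\|_1+\|z^\perp\|_1-\|z^\parallel\|_1$. Hence
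$$\|z\|_1+2\|u\|_1-2\|x\|_1\le3\|z^\parallel\|_1-\|z^\perp\|_1 .\tag{9}$$
Since $\langle\operatorname{sign}(x_t),z_t\rangle\ge\|x_t\|_1-\|u\|_1$, (1) and (9) give
$$R_T(u)\le92GBL+\sum_t\Big[\tau_{k(t)}\big(3\|z_t^\parallel\|_1-\|z_t^\perp\|_1\big)-\Delta_{f_t}(u,x_t)\Big].$$

Let $s=\|u\|_0$. Outside the cone, the bracket is nonpositive. Inside the cone, we use Definition 2 and $\operatorname{rank}(z_t^\parallel)\le2s$. With $\tau=\tau_{k(t)}$, the bracket is at most
$$3\tau\sqrt{2s}\,\|z_t^\parallel\|_2-\frac\lambda2\|z_t^\parallel\|_2^2\le\frac{9s\tau^2}\lambda .\tag{10}$$
Finally, $n_k\tau_k^2=64G^2L$ and $K\le\log_2(2T)$. ∎

## 5 Conclusion and Future Work

For adversarial strongly convex losses, the optimal regret $\Theta(s\log(dT))$ against sparse comparators is efficiently attainable without knowing the sparsity or the curvature. The same rate holds against low-rank matrices when the curvature is known. Under restricted curvature, deterministic gradient-based methods must pay a product of logarithms.

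Two questions remain. For matrices with unknown $\lambda$, our best bound is Theorem 4, which exceeds Theorem 3 by a factor $\log T$. We also do not know whether randomization can circumvent Theorem 5(b).

## A Proof of Lemma 4

Write $b=b_k$, $M_i=h_1+\dots+h_i$, and
$$\Psi_i=\frac{HB}{dT}\cdot\frac{\operatorname{tr}\cosh(bM_i/H)}{(\cosh b)^i}.$$
Convexity of the exponential gives $e^{\pm bh/H}\preceq(\cosh b)I\pm(\sinh b)h/H$ whenever $\|h\|_\infty\le H$. Apply the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for both signs and average:
$$\operatorname{tr}\cosh\frac{bM_i}H\le\cosh b\cdot\operatorname{tr}\cosh\frac{bM_{i-1}}H+\frac{\sinh b}H\Big\langle\sinh\frac{bM_{i-1}}H,h_i\Big\rangle .$$
By (4), this says that $\Psi_i\le\Psi_{i-1}-\langle h_i,w_i\rangle$. Since $\Psi_0=HB/T$,
$$\sum_{i\le m}\langle h_i,w_i-z\rangle\le\frac{HB}T+\|M_m\|_\infty\|z\|_1-\Psi_m .$$

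Let $\omega=b\|M_m\|_\infty/H-2L$, so that $\|M_m\|_\infty=W_k+\omega H/b$. If $\omega\le0$, the lemma follows. Otherwise, $(\cosh b)^m\le e^{n_kb^2/2}=e^L$ gives
$$\Psi_m\ge\frac{HB}{2dT}e^{L+\omega}\ge18HB\,dT\,\omega .$$
We have $n_0\le257L$, and $n_k\le2T$ for $1\le k<K$. Hence $1/b\le9dT$, and $\Psi_m\ge(\omega H/b)\|z\|_1$, as required. ∎

## B Proof of Theorem 5

We take $C$ sufficiently large. The symbols $c_1,c_2,c_3$ denote positive absolute constants.

### Part (a)

We use the standard reduction from regret to mutual information. By conditioning on its random seed, we may assume that the algorithm is deterministic.

Let $\varepsilon=\sqrt{8\ln(4d)/T}$, and fix $s$ disjoint blocks of $\lfloor d/s\rfloor$ coordinates. Draw $u$ by choosing, independently and uniformly in each block, one coordinate and a value for it in $\{\varepsilon,2\varepsilon,\dots,\lfloor T^{1/4}\rfloor\varepsilon\}$. All other coordinates are zero. Then $\|u\|_1\le\frac12$, and $u$ is uniform on a set of size $N=(\lfloor d/s\rfloor\lfloor T^{1/4}\rfloor)^s$.

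Given $u$, let $\xi_{t,i}\in\{\pm1\}$ be independent with means $u_i$, and set $f_t(x)=\frac12\|x\|_2^2-\langle\xi_t,x\rangle$. Then
$$\mathbb ER_T(u)=\tfrac12\sum_t\mathbb E\|x_t-u\|_2^2.$$

The KL divergence between sign variables with means $\alpha$ and $\alpha'$ is at most $(\alpha-\alpha')^2/(1-\alpha'^2)$. Compare the law of $\xi_t$ with the product law whose means are the entries of $x_t$ clipped to $[-\frac12,\frac12]$. This gives
$$I(u;\xi_t\mid\xi_1,\dots,\xi_{t-1})\le\tfrac43\,\mathbb E\|x_t-u\|_2^2.$$
By the chain rule, $\mathbb ER_T(u)\ge\frac38I(u;\xi_1,\dots,\xi_T)$.

By Hoeffding's inequality, rounding the empirical means to multiples of $\varepsilon$ recovers $u$ with probability at least $1-2de^{-T\varepsilon^2/8}=\frac12$. Fano's inequality then bounds the information below by $\frac12\ln N-\ln2\ge c_1s\ln(dT)$. ∎

### Part (b)

Suppose the second alternative fails. We exhibit one random strongly convex instance on which the algorithm must stay biased at every time scale.

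*The instance.* Let $\mathbf 1$ be the indicator vector of the first $s$ coordinates, and let $u^*=\mathbf 1/(2s)$. Let the $\xi_t$ be independent and uniform on $\{\pm1\}^d$. Set
$$f_t(x)=\tfrac12\|x-u^*\|_2^2-\langle\xi_t,x\rangle,\qquad v_t=x_t-u^*,\qquad Q=\sum_{t\le T}\mathbb E\|v_t\|_2^2 .$$
Then $g_t=v_t-\xi_t$ and $\mathbb ER_T(u^*)=Q/2$. It suffices to show that $Q=\Omega(s\ln d\ln T)$. We may assume that $Q\le s\ln d\ln T$, which implies $sQ\le T^{1/4}$.

*Other losses with the same feedback.* Fix a realization of the $\xi_t$, a time $n\le T$ and a coordinate $j>s$. Let $\beta=1/26$ and $u=\beta e_j$. Call round $t$ *good* if $\|v_t\|_2\le\beta/\sqrt s$. Define
$$a_t=e_j-\gamma_t\mathbf 1,\qquad\gamma_t=\begin{cases}(x_{t,j}-\beta)/\langle\mathbf 1,x_t\rangle&\text{if }t\text{ is good},\\0&\text{otherwise}.\end{cases}$$
In a good round, $|\gamma_t|\le2\beta/(\frac12-\beta)=\frac16$ and $\langle a_t,x_t-u\rangle=0$. Consider the losses
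$$\hat f_t(x)=\begin{cases}f_t(x_t)+\langle g_t,x-x_t\rangle+\frac12\langle a_t,x-x_t\rangle^2&t\le n,\\[2pt] \frac12\|x-u\|_2^2&t>n.\end{cases}$$
Their gradients are bounded by $5$ on $\mathcal D$. On the cone at $u$ we have $|\langle a_t,z\rangle|\ge|z_j|/2$, so every $\hat f_t$ is $\frac14$-restricted strongly convex at $u$.

By induction, the deterministic algorithm receives the same feedback and plays the same points on $(\hat f_t)$ up to time $n$. Later rounds add nonnegative regret. The term $\frac12\langle a_t,u-x_t\rangle^2$ vanishes in good rounds, and is at most $1\le s\|v_t\|_2^2/\beta^2$ in the others. Since the second alternative fails,
$$T^{1/4}\ge\sum_{t\le n}\langle g_t,x_t-\beta e_j\rangle-\frac s{\beta^2}\sum_{t\le T}\|v_t\|_2^2 .\tag{11}$$
This holds for every realization, every $n$ and every $j>s$.

*Choosing $j$ in hindsight.* Among the coordinates beyond the first $s$, fix $s$ disjoint blocks of size $m=\lfloor d/s\rfloor-1\ge\sqrt d$. Let $\mathcal J$ contain one maximizer of $\sum_{t\le n}\xi_{t,j}$ from each block, and let $\mu_n$ be the expected maximum in one block.

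We claim that $\mu_n\ge c_2\sqrt{n\ln d}$ for $n\ge T^{3/4}$. By the Paley–Zygmund inequality, a sum of $\ell$ random signs is at least $\sqrt\ell/2$ with probability at least $3/32>e^{-3}$. Split the $n$ rounds into $r=\lfloor\frac13\ln m\rfloor$ segments of length at least $n/(2r)$. Each coordinate's sum is then at least $\sqrt{nr/8}$ with probability at least $1/m$. So the block maximum reaches this level with probability at least $\frac12$. Its negative part has mean at most $\sqrt n$. Hence $\mu_n\ge\sqrt{nr/32}-\sqrt n$, which proves the claim.

Next,
$$\langle g_t,x_t-\beta e_j\rangle=\|v_t\|_2^2+\langle v_t,u^*\rangle-\beta v_{t,j}-\langle\xi_t,x_t\rangle+\beta\xi_{t,j}.$$
We have $\|u^*\|_2=1/(2\sqrt s)$, $\ \frac1s\sum_{j\in\mathcal J}|v_{t,j}|\le\|v_t\|_2/\sqrt s$, and $\mathbb E\langle\xi_t,x_t\rangle=0$. Averaging (11) over $j\in\mathcal J$ and taking expectations therefore gives
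$$\frac1{\sqrt s}\sum_{t\le n}\mathbb E\|v_t\|_2\ge\beta\mu_n-(1+\beta^{-2})T^{1/4}\ge c_3\sqrt{n\ln d}$$
for all $T^{3/4}\le n\le T$.

*Summing over time scales.* By Jensen's inequality and Hardy's inequality,
$$4Q\ge4\sum_{t\le T}\big(\mathbb E\|v_t\|_2\big)^2\ge\sum_{n\le T}\Big(\frac1n\sum_{t\le n}\mathbb E\|v_t\|_2\Big)^2\ge c_3^2\,s\ln d\sum_{T^{3/4}\le n\le T}\frac1n .$$
The right side is $\Omega(s\ln d\ln T)$, and some realization has $R_T(u^*)\ge Q/2$. ∎

## C Cumulative Curvature

For regression with a deterministic design, a single loss is curved in only one direction. If the learner sees the entire losses, restricted curvature of their running averages suffices.

**Theorem 6.** *Suppose the losses are differentiable and fully revealed. There is an algorithm that solves $K=O(\log T)$ convex programs in total and has the following guarantee, simultaneously for all $u$, $\lambda$ and $t_0$. If $\frac1t\sum_{i\le t}f_i$ is $\lambda$-restricted strongly convex at $u$ for all $t\ge t_0$, then*
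$$R_T(u)=O\Big(\frac{G^2}\lambda\|u\|_0\,LK^2+GB\sqrt{(t_0+L)L}\Big).$$

*Proof.* Use the epochs of Section 3.3, with $y_t=c_k+w_t$ and $\tilde g_t=g_t$, but choose the centers differently. Let $F_k$ be the sum of the losses before epoch $k$. Define recursively
$$\Lambda_k(x)=\sum_{t\text{ before epoch }k}\big(f_t(x)-f_t(x_t)\big)+\sum_{j<k}P_j(x),$$
$$c_k\in\arg\min_{x\in\mathcal D}\ \Lambda_k(x)+2W_k\|x\|_1,$$
$$P_k(x)=W_k\big(\|x-c_k\|_1+2\|x\|_1-2\|c_k\|_1\big)-\frac{\Delta_{F_k}(x,c_k)}K+\frac{HB}T .$$

For $k<K$, every $f_t$ has a nonnegative coefficient in $\Lambda_k-F_k/K$, so this function is convex. The optimality of $c_k$ therefore gives, for all $x\in\mathcal D$,
$$\Lambda_k(x)+2W_k\|x\|_1\ge\Lambda_k(c_k)+2W_k\|c_k\|_1+\Delta_{F_k}(x,c_k)/K .$$
By Lemmas 1 and 4, the regret against $x$ in epoch $k$ is at most $HB/T+W_k\|x-c_k\|_1$. Combining these two inequalities gives $\Lambda_{k+1}(x)\ge\Lambda_k(c_k)$. Since $\Lambda_0=0$, induction yields $\Lambda_K\ge0$ on $\mathcal D$. That is, $R_T(u)\le\sum_kP_k(u)$.

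Epoch $k\ge1$ is preceded by $n_k-n_0\ge n_k/2$ rounds. If $n_k-n_0\ge t_0$, apply (9) with $x=c_k$. Then apply (10) with $W_k$ in place of $\tau$ and $\lambda n_k/(2K)$ in place of $\lambda$. This gives
$$P_k(u)\le\frac{36H^2\|u\|_0LK}\lambda+\frac{HB}T .$$
Every other epoch has $n_k\le t_0+n_0$ and $P_k(u)\le3W_kB+HB/T$. Since $W_k$ grows geometrically, these epochs contribute $O(GB\sqrt{(t_0+L)L})$ in total. ∎
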